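# Explaining Unequal Error Rates from Observational Data: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal explanation formula of Zhang and Bareinboim (2018) divides a violation of equalized odds into direct, indirect and spurious parts. Its last two terms cannot in general be computed from data once a mediator between the protected attribute and the prediction also causes the true outcome. This happens in the COMPAS example that motivated the formula. We give a new explanation formula that holds in every finite structural causal model. It agrees with the original whenever no mediator causes the outcome, and hence whenever the original is identifiable. It is identifiable in a strictly larger class of diagrams, which includes COMPAS and every diagram without hidden confounders. For every diagram and feature set, we determine by a polynomial-time graphical criterion exactly when it is identifiable. The criterion cannot be improved: when it fails, no formula with this agreement property is identifiable. We also give a formula with one term for each open path, including the paths opened by conditioning on the outcome, and characterize the diagrams in which such a formula is always identifiable.

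## 1 Introduction

A classifier used in lending or criminal justice may be accurate overall and still err more often on one group than on another. Equalized odds [6] measures this through the disparity

$$ER=P(\hat y\mid x_1,y)-P(\hat y\mid x_0,y),$$

where $X$ is the protected attribute, $Y$ the true outcome and $\hat Y$ the prediction. The best-known case is the COMPAS risk score [1]. There $X$ is race, $Z$ is other demographic information, $W$ is the record of prior convictions and $Y$ is recidivism. The causal diagram has the edges

$$X\leftrightarrow Z,\qquad X,Z\to W,\qquad X,Z,W\to Y. \tag{1}$$

The size of a disparity does not say how it arose. Zhang and Bareinboim [20, Thm. 2] wrote $ER$ as a sum of counterfactual direct, indirect and spurious terms, each of which vanishes when the corresponding paths are absent. They also gave a sufficient condition for estimating these terms. The COMPAS classifier $f(x,z,w)$ fails that condition, so their learning procedure discards the feature $W$.

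No better estimator can repair this. Let $X,U$ be fair bits and $N$ a Bernoulli($\varepsilon$) bit, all independent. For $\delta\in\{0,1\}$ put

$$W\leftarrow U\oplus\delta X,\qquad Y\leftarrow X\oplus W\oplus N,\qquad \hat Y\leftarrow W. \tag{2}$$

Both models generate the same data, with false positive disparity $1-2\varepsilon$. The formula of [20] calls the disparity entirely spurious if $\delta=0$ and entirely indirect if $\delta=1$. The difficulty is that $W$ causes both the outcome and the prediction, as a useful feature often does.

General algorithms decide whether a given counterfactual is identifiable [17, 9, 4], but they offer no replacement when it is not. Alternative decompositions have been developed for unconditional quantities [21, 14, 5]. A fitted model has also been used to share the equalized odds disparity among paths [11]. These works leave open which diagrams admit an identifiable explanation of $ER$.

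We answer this question for all formulas that extend the original one.

1. We give a new explanation formula. It has the structural null properties of the original and coincides with it whenever no mediator causes the outcome (Thm. 1).
2. We extend it to a formula with one term per open path (Thm. 2).
3. For every diagram and feature set, we give a necessary and sufficient criterion for identifying the three-term formula. The same criterion is necessary for every other extension of the original (Thms. 3–4).
4. We characterize the diagrams in which a path-wise formula is always identifiable (Thm. 5).

## 2 Preliminaries and Notations

Let $G$ be an acyclic diagram on nodes $\mathbf V$, with directed and bidirected edges. In a structural causal model (SCM) on $G$, each node takes finitely many values. It is a function, called its *mechanism*, of its parents, a private exogenous variable, and one exogenous variable $U_e$ for each bidirected edge $e$ at the node. The exogenous variables are independent. A node counts as its own ancestor. A *district* is a connected component under bidirected edges.

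We use two standard facts. First, d-separation implies conditional independence [12]. Second, for a district $T$, let $Q_T(\mathbf v)$ be the probability that the mechanisms of $T$, given the parent values in $\mathbf v$, return the values in $\mathbf v$. Tian and Pearl [19] show that

$$P(\mathbf v)=\prod_T Q_T(\mathbf v),\qquad Q_T(\mathbf v)=\prod_{V_i\in T}P(v_i\mid v_1,\dots,v_{i-1}), \tag{3}$$

where the second identity holds for positive $P$ and any topological order.

A quantity is *identifiable* if it takes the same value in any two SCMs on $G$ with the same strictly positive $P(\mathbf v)$. As usual, statements about all classifiers also range over all finite domains.

Fix values $x_0\ne x_1$ of $X$, a set $\mathbf Y\not\ni X$ with value $\mathbf y$, and features $\mathbf F\subseteq\mathbf V\setminus(\mathbf Y\cup\{X\})$. Equalized odds is the case $\mathbf Y=\{Y\}$. We assume $P(x_0,\mathbf y),P(x_1,\mathbf y)>0$. A classifier $f(X,\mathbf F)\in[0,1]$ gives the probability of predicting $\hat y$. A *model* is an SCM together with a classifier.

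Put $g=f(x_1,\cdot)$. The three signed terms of [20, Thm. 2] are

$$\begin{aligned}
D&=E[g(\mathbf F)-f(x_0,\mathbf F)\mid x_0,\mathbf y],\\
I^{\rm ctf}&=E[g(\mathbf F_{x_1,\mathbf y})-g(\mathbf F)\mid x_0,\mathbf y],\\
S^{\rm ctf}&=E[g(\mathbf F)\mid x_1,\mathbf y]-E[g(\mathbf F_{x_1,\mathbf y})\mid x_0,\mathbf y],
\end{aligned}$$

where subscripts denote interventions. The direct term $D$ is always identifiable, and $ER-D$ is the disparity of $g$.

To study $g$, form $G^+$ by adding a node $\hat Y$ with parents $\mathbf F$, which equals $\hat y$ with probability $g(\mathbf F)$. Then delete every node that is not an ancestor of $X$, $\mathbf Y$ or $\hat Y$. Districts will always be those of $G^+$.

An edge of $G^+$ only permits an influence. A model *fits* a subdiagram $H\subseteq G^+$ if no mechanism, including $g$, depends on an input arriving along an edge outside $H$. We use the following terms in any subdiagram.

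- A *route* is a directed path, possibly of length zero, that ends at $\hat Y$ or in $\mathbf Y$ and has no earlier node in $\mathbf Y$.
- An *indirect path* is a route from $X$ to $\hat Y$.
- An *open path* is a path from $X$ to $\hat Y$ that is d-connecting given $\mathbf Y$.
- $H$ is *clean* if no interior node of an indirect path of $H$ is an ancestor of $\mathbf Y$ in $H$. A model is clean if it fits a clean $H$.

## 3 Interventional Analysis of Unequal Error Rates

We first state what an explanation should do. All proofs are in Appendix A.

**Definition 1 (Explanations).** An *explanation* assigns to each model a direct, an indirect and a spurious term, with sum $ER$. It is *sound* if:

1. the direct term is zero when $f$ ignores $X$;
2. the indirect term is zero when the model fits a diagram with no indirect path;
3. the spurious term is zero when the model fits a clean diagram in which every open path is indirect.

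It is *conservative* if it equals $(D,I^{\rm ctf},S^{\rm ctf})$ on every clean model.

Soundness is the structural form of [20, Thm. 1]. Cleanliness enters condition 3 because conditioning on a descendant of a mediator generally makes the exogenous variables of $X$ and of that mediator dependent, which [20] counts as a spurious path. We read this dependence from the diagram and disregard numerical cancellation. Such a cancellation occurs in (2) with $\delta=1$, and that example shows that no identifiable explanation could respect it.

Our construction rests on a thought experiment. In COMPAS, we could give every defendant the conviction mechanism of group $x_1$, or hide convictions from the classifier, or do both. Each change yields a new disparity. The interaction between the two changes is the part of the disparity that needs both edges of $X\to W\to\hat Y$.

**Definition 2 (Cuts and Contributions).** Fix a reference value for each node, taking $x_1$ for $X$. To *cut* $a\to b$ is to give the mechanism of $b$ the reference value in place of $a$. To cut a bidirected edge $e$ is to give its endpoints independent copies of $U_e$.

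Let $\Sigma$ be a family of disjoint edge sets, called *switches*. For $A\subseteq\Sigma$, let $P_A$ be the distribution obtained by cutting all switches outside $A$. Put

$$R(A)=P_A(\hat y\mid x_1,\mathbf y)-P_A(\hat y\mid x_0,\mathbf y),\qquad
\mu(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}R(B),$$

with $R(A)=0$ if either conditioning event is null.

Möbius inversion gives

$$\sum_{B\subseteq A}\mu(B)=R(A),\qquad R(\Sigma)=ER-D. \tag{4}$$

Under confounding, the effect of cutting a single edge is often not identifiable. We therefore cut some edges only in groups, and others not at all.

Call a set of nodes *split* if two node-disjoint routes start in it, one ending at $\hat Y$ and the other in $\mathbf Y$. Menger's theorem [3] says that the largest number of node-disjoint directed paths between two node sets equals the smallest number of nodes meeting all such paths. Apply it after deleting the edges leaving $\mathbf Y$ and merging $\mathbf Y$ into one node. If a set has routes and is not split, then all its routes have a node in common. The first common node is the *funnel* of the set. It may be $\hat Y$ or the merged node $\mathbf Y$.

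Let $\mathbf M$ consist of $X$ and the nodes of $\mathbf V\setminus\mathbf Y$ that $X$ reaches in $G^+$ by a directed path avoiding $\mathbf Y$. Every child of a node of $\mathbf M$ has a route, since it is not an ancestor of $X$.

**Definition 3 (Bundles).** Let $a\in\mathbf M$, and let $T$ be a district containing a child of $a$. If the children of $a$ in $T$ are not split, the directed edges from $a$ into $T$ form one *bundle* of $a$. Otherwise each of these edges is its own bundle. The funnel of a bundle is the funnel of its set of heads.

A bundle of $a$ is *tied* if it consists of all directed edges from $a$ into the district of $a$, and either $a\neq X$ or none of its heads has a route to $\hat Y$.

Each node has at most one tied bundle. We take $\Sigma$ to be the family of untied bundles.

**Definition 4 (Indirect and Spurious Error Rates).** A set $A\subseteq\Sigma$ *selects* each of its members. It also selects the tied bundle of every $a\ne X$ that has no bundle in $A$. The set $A$ is *mediating* if there is a sequence $X=a_0,a_1,\dots,a_k=\hat Y$ in which each $a_{i+1}$ is the funnel of a selected bundle of $a_i$. Define

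$$I=\sum_{A\text{ mediating}}\mu(A),\qquad S=\sum_{A\text{ not mediating}}\mu(A).$$

The reason for the selection rule is that a node which still matters after all its untied bundles are cut must act through its tied bundle. This lets us detect an influence along an edge without cutting that edge.

### 3.1 Properties of the New Error Rates

**Theorem 1 (Causal Explanation Formula).** *In every model on every diagram,*

$$ER=D+I+S,$$

*and this explanation is sound and conservative.*

On models that are not clean, $I$ and $S$ are new causal quantities and should not be read as estimates of $I^{\rm ctf}$ and $S^{\rm ctf}$. They may then depend on the reference values. Our results hold for every choice of those values.

The same method separates individual paths. Let $\mu'$ denote the contributions when every edge of $G^+$ is its own switch. For an edge set $A$, let $\Pi(A)$ be its set of indirect paths if it has any, and its set of open paths otherwise. Put

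$$ER^\pi=\sum_{A:\ \pi\in\Pi(A)}\frac{\mu'(A)}{|\Pi(A)|}.$$

**Theorem 2 (Path-wise Explanation Formula).** *In every model,*

$$ER=D+\sum_{\pi\text{ open in }G^+}ER^\pi .$$

*If the model fits a diagram in which $\pi$ is absent or blocked, then $ER^\pi=0$. In a clean model, the terms of the indirect paths sum to $I^{\rm ctf}$ and the others sum to $S^{\rm ctf}$.*

In COMPAS, the confounding path $X\leftrightarrow Z\to\hat Y$ and the collider path $X\to Y\leftarrow W\to\hat Y$ thus receive separate terms.

**Connections with Other Measures.** Interventions on edges appear in [8, 18, 5], and the numbers $\mu(A)$ are Harsanyi's dividends [7]. Miles [10] and Díaz [5] judge mediation measures by null criteria, and Díaz obtains identifiable measures under observed intermediate confounding. Their nulls concern individuals, whereas ours, like those of [20], concern diagrams.

The decompositions in [21, 14] treat unconditional association, and [13] treats conditional association in linear models. Pan et al. [11] assign Shapley values to paths, including for equalized odds, using fitted structural equations with independent errors. What is new here is the allocation by funnels and tied bundles, its agreement with [20], and its optimality under hidden confounding, to which we now turn.

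## 4 Estimating the Error Rates

**Definition 5 (Funnel Criterion).** The tuple $(G,X,\mathbf Y,\mathbf F)$ satisfies the *funnel criterion* if, in $G^+$:

- **(C1)** no child of $X$ in the district of $X$ has a route to $\hat Y$;
- **(C2)** for every $a\in\mathbf M$ and every district $T$, the children of $a$ in $T$ are not split.

The criterion holds whenever no two descendants of $X$, including $X$ itself, share a district. In particular it holds in (1) and in every diagram without bidirected edges, for all feature sets.

Condition (C2) resembles the recanting district criterion of [15]. However, a split set needs two distinct children, so a single recanting witness [2] such as $W$ is allowed.

With $n$ nodes and $m$ edges, there are at most $m$ pairs $(a,T)$ to examine. Each needs at most two augmenting-path searches. The criterion can therefore be tested in $O(m(n+m))$ time.

**Theorem 3 (Identification).** *Suppose the funnel criterion holds and $P$ is strictly positive. Then each switch consists of all directed edges from a node $a$ into a district $T\not\ni a$. Let $\mathbf v^{A,T}$ be $\mathbf v$ with the reference value substituted for each $a$ whose switch into $T$ is outside $A$. Then*

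$$P_A(\mathbf v,\hat y)=g\big(\mathbf v^{A,\{\hat Y\}}\big)\prod_{T\ne\{\hat Y\}}Q_T\big(\mathbf v^{A,T}\big), \tag{5}$$

*with $Q_T$ given by (3). Hence $D$, $I$ and $S$ are identifiable, rational in $P$, and linear in $f$.*

All denominators in these expressions are positive at strictly positive $P$. By the delta method, their plug-in estimators are asymptotically normal at the parametric rate.

### 4.1 Completeness of the Criterion

A different definition of the three terms cannot do better. Call $X$ *peripheral* if every other node has a route avoiding $X$, and deleting $X$ does not disconnect its district. This holds if no arrowhead points at $X$. It also holds if all variables outside $\mathbf Y\cup\{X\}$ are features and $X$ has at most one bidirected edge, as in COMPAS.

**Theorem 4 (Completeness).** *For every $(G,X,\mathbf Y,\mathbf F)$, the following are equivalent:*

- *(a) The funnel criterion holds.*
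- *(b) The terms $D,I,S$ are identifiable for every classifier.*
- *(c) Some conservative explanation is identifiable for every classifier.*

*If $X$ is peripheral, they are also equivalent to:*

- *(d) Some sound explanation is identifiable for every classifier.*

When the criterion fails, the proof gives two clean models with the same data, one with $I^{\rm ctf}=0$ and one with $I^{\rm ctf}$ arbitrarily close to $1$. Thus no function of the data is even approximately conservative.

The next statement measures the gain over the original formula. Its classification could also be derived from the results of [17].

**Corollary 1.** *The terms $I^{\rm ctf},S^{\rm ctf}$ are identifiable for every classifier if and only if the funnel criterion holds and $G^+$ is clean. In that case they equal $I,S$.*

The new formula therefore removes the requirement that $G^+$ be clean, and Theorem 4 shows that the remaining requirement cannot be removed.

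### 4.2 Estimating Path-wise Error Rates

A *collider cycle* is a cycle of $G$ on which all nodes, except possibly one, are colliders. The pair $a\to b$, $a\leftrightarrow b$ counts as such a cycle. Call a family of path terms *sound* if it sums to $ER-D$ and each term vanishes whenever the model fits a diagram in which its path is absent or blocked.

**Theorem 5.** *The following are equivalent:*

- *(a) $G$ has no collider cycle.*
- *(b) All terms $ER^\pi$ are identifiable, for every $X,\mathbf Y,\mathbf F$ and $f$.*
- *(c) Some sound family of path terms is identifiable, for every $X,\mathbf Y,\mathbf F$ and $f$.*

*Under (a), the terms of the indirect paths sum to $I$ in every model. If $|\mathbf V|\ge3$, the equivalence also holds with $\mathbf Y$ restricted to single nodes.*

Diagram (1) has no collider cycle, so all its path terms are identifiable.

## 5 Equalizing the Error Rates

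Under the funnel criterion, $D$, $I$ and $S$ are linear in the table of values of $f$. For a binary prediction, so is the expected loss $L(f)$. Hence

$$\min_{0\le f\le1}L(f)\quad\text{subject to}\quad |D|\le\epsilon_d,\quad |I|\le\epsilon_i,\quad |S|\le\epsilon_s$$

is a linear program. It is feasible because constant classifiers have zero terms. This is the discrete learning program of [20, Sec. 5] with the new measures. Mediators that cause the outcome no longer have to be discarded before solving it.

## 6 Examples

**Example 1: COMPAS.** Take $\mathbf F=\{Z,W\}$ in (1). The switches are $X\to W$, $X\to Y$, $W\to Y$ and $W\to\hat Y$. A set is mediating exactly when it contains the first and the last. With reference value $w^*$,

$$I=\sum_{z,w}\big[f(x_1,z,w)-f(x_1,z,w^*)\big]\big[\tilde P(z,w)-P(z,w\mid x_0,y)\big],$$

where $\tilde P$ is the distribution proportional to $P(x_0,z)P(w\mid x_1,z)P(y\mid x_0,z,w)$.

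In both models (2), changing $X$ leaves the law of $W$ unchanged, so $I=0$. The whole disparity is assigned to $X\to Y\leftarrow W\to\hat Y$.

**Example 2: Hidden confounding.** Adding $X\leftrightarrow Y$ to (1) preserves the criterion. Adding $W\leftrightarrow Y$ instead makes the children $\{W,Y\}$ of $X$ a split set within one district. Then no sound explanation is identifiable for all classifiers. If the edge $X\to Y$ can be excluded from this last diagram, the criterion holds again, with $W\to Y$ tied.

## 7 Conclusions

We extended the causal explanation formula of equalized odds to one that is identifiable in exactly those settings where any conservative explanation is. We also gave a path-wise version and determined the diagrams in which it is always identifiable.

Three questions remain open. When $X$ is not peripheral, we have not characterized the existence of identifiable explanations that are sound but not conservative. Theorem 5 concerns all queries in a diagram, rather than a single query. Finally, although the criterion is tested in polynomial time, the defining sums are exponential in the number of switches, and large diagrams would need a faster evaluation.

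## A Proofs

### A.1 Proofs of Theorems 1–2

The three lemmas below apply to both families of switches in Section 3. For the family of all edges, treat each directed edge leaving $\mathbf M$ as an untied bundle. Its funnel is its head, so a set is mediating exactly when it contains an indirect path.

Suppose the model fits $H$. Let $H_A$ be $H$ without the edges of the switches outside $A$. The model with those switches cut fits $H_A$.

**Lemma 1.** *Let $\mu(A)\ne0$.*

1. *$H_A$ has an open path.*
2. *Each switch $\beta\in A$ contains an edge of $H$.*
3. *If $\beta\in A$ is a bundle, it contains an edge of $H$ whose head has a route in $H_A$.*

*Proof.* Some $B\subseteq A$ has $R(B)\ne0$. By d-separation, $H_B$ has an open path. This path stays open in $H_A\supseteq H_B$, which proves claim 1.

Suppose claim 2 or claim 3 fails for $\beta$. We show that $R(B)=R(B\cup\{\beta\})$ for every $B\subseteq A\setminus\{\beta\}$. The terms of $\mu(A)$ then cancel in pairs, a contradiction.

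If $\beta$ contains no edge of $H$, cutting it changes nothing. Otherwise $\beta$ is a bundle, and cutting it changes only the mechanisms of the heads of its edges in $H$. These heads have no route in $H_A$, so they are not ancestors of $\mathbf Y$ or $\hat Y$ there. They are proper descendants of $X$ in $G^+$, so they are not ancestors of $X$ either. The law of $(X,\mathbf Y,\hat Y)$ is therefore unchanged. ∎

**Lemma 2.** *Let $\mu(A)\neq0$ and $a\in\mathbf M$. Suppose that $a=X$ or that $a$ has a route in $H_A$. For each selected bundle $\beta$ of $a$, there is a route from $a$ in $H_A$ that begins with an edge of $\beta$ and passes through the funnel of $\beta$. If $a\ne X$, at least one bundle of $a$ is selected.*

*Proof.* If $\beta\in A$, Lemma 1(3) gives a route beginning in $\beta$.

Now suppose that $a\ne X$ and no bundle of $a$ belongs to $A$. Every directed edge leaving $a$ in $H_A$ then lies in a tied bundle. Since $a$ has a route in $H_A$, its tied bundle exists and contains the first edge of that route. This bundle is selected.

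In either case, the rest of the route starts at a head of the bundle, so it passes through the funnel. ∎

**Lemma 3.** *Let $H$ be clean. Let $J$ be the set of first edges of the indirect paths of $H$, and let $\mathcal J$ be the set of switches meeting $J$. Then*

$$\sum_{A\text{ not mediating}}\mu(A)=R(\Sigma\setminus\mathcal J)=S^{\rm ctf}.$$

*Proof.* Each edge of $J$ leaves $X$ and has a head with a route to $\hat Y$. Its bundle is therefore untied and belongs to $\mathcal J$.

*Step 1: if $X\to c$ is an edge of $H$ in some $\beta\in\mathcal J$, then $c$ is not an ancestor of $\mathbf Y$ in $H$.* An indirect path of $H$ begins in $\beta$ and passes through its funnel $m$. Thus $m$ is $\hat Y$ or an interior node of that path. Since $H$ is clean, $m$ is not an ancestor of $\mathbf Y$ in $H$. A route in $H$ from $c$ to $\mathbf Y$ would pass through $m$, so none exists.

*Step 2: if $\mu(A)\ne0$, then $A$ is mediating if and only if $A\cap\mathcal J\ne\emptyset$.*

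Let $a_0,\dots,a_k$ be a sequence as in Definition 4. Apply Lemma 2 to $a_0,a_1,\dots$ in turn. Each application gives a directed path in $H_A$ from $a_i$ to $a_{i+1}$ avoiding $\mathbf Y$, and shows that $a_{i+1}$ has a route in $H_A$. Together these paths form an indirect path of $H_A$. Its first edge lies in $J$, and the switch containing that edge lies in $A$.

Conversely, let $\beta\in A\cap\mathcal J$. Lemma 2 gives a route in $H_A$ that begins with an edge $X\to c$ of $\beta$ and passes through its funnel $a_1$. By Step 1, $a_1$ is not $\mathbf Y$. So either $a_1=\hat Y$, or $a_1\in\mathbf M$ and $a_1$ has a route in $H_A$. In the latter case, Lemma 2 supplies a selected bundle of $a_1$ and a directed path in $H_A$ to its funnel $a_2$. Continue in this way. Every $a_i$ is a descendant of $c$ in $H$, so none is $\mathbf Y$. By acyclicity the sequence ends at $\hat Y$, and $A$ is mediating.

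Step 2 and (4) give the first equality.

*Step 3: the second equality.* Cut the switches in $\mathcal J$, keeping the exogenous values fixed. By Step 1, $X$ and $\mathbf Y$ keep their original values.

Let $\mathbf C$ be the set of nodes other than $X$ and $\hat Y$ that have a route to $\hat Y$ in $H$ avoiding $X$. The parents in $H$ of any $b\in\mathbf C$ lie in $\mathbf C\cup\mathbf Y\cup\{X\}$. If $X$ is such a parent, then $X\to b$ is in $J$, so $b$ now reads $x_1$.

By induction in topological order, on the event $\mathbf Y=\mathbf y$ each node of $\mathbf C$ takes its value under $do(x_1,\mathbf y)$. All features on which $g$ depends lie in $\mathbf C$. Hence

$$R(\Sigma\setminus\mathcal J)=E[g(\mathbf F_{x_1,\mathbf y})\mid x_1,\mathbf y]-E[g(\mathbf F_{x_1,\mathbf y})\mid x_0,\mathbf y].$$

On the event $\{X=x_1,\mathbf Y=\mathbf y\}$ we have $\mathbf F_{x_1,\mathbf y}=\mathbf F$. The right side is therefore $S^{\rm ctf}$. ∎

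*Proof of Theorem 1.* The identity follows from (4). In a clean model, Lemma 3 gives $S=S^{\rm ctf}$, and so $I=I^{\rm ctf}$. The explanation is thus conservative.

If $f$ ignores $X$, then $D=0$. If the model fits a diagram with no indirect path, that diagram is clean and $\mathcal J=\emptyset$. Then $S=R(\Sigma)$ and $I=0$.

Finally, suppose the model fits a clean $H$ whose open paths are all indirect. Then $H_{\Sigma\setminus\mathcal J}$ has no open path, so $S=R(\Sigma\setminus\mathcal J)=0$. ∎

*Proof of Theorem 2.* Let $\mu'(A)\neq0$. By Lemma 1(2), $A\subseteq H$ for every $H$ that the model fits. Hence $H_A=A$, and $\Pi(A)\ne\emptyset$ by Lemma 1(1). Every nonzero contribution is therefore fully distributed, and (4) gives the identity.

Each path of $\Pi(A)$ is open in $A$ and hence in $H$. This gives the null property.

The contribution of a mediating set goes entirely to indirect paths, and that of any other set goes entirely to other paths. Lemma 3 now gives the last claim. ∎

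### A.2 Proofs of Theorems 3–4 and Corollary 1

*Proof of Theorem 3.* By (C2), each bundle consists of all directed edges from a node into a district. A bundle into the node's own district is tied, by definition if $a\ne X$ and by (C1) if $a=X$. The switches therefore have the stated form.

Cutting the switch from $a$ into $T$ replaces $a$ by the same reference value in every mechanism of $T$. Since $a\notin T$, the coordinate $a$ enters $Q_T$ only as such an input. The factor of $T$ in the cut model is thus $Q_T(\mathbf v^{A,T})$.

Applying the first identity of (3) to the cut model gives (5). The second identity expresses each factor as a positive rational function of $P$. So each $R(A)$ has positive denominators, is rational in $P$, and is linear in $g$. The same properties of $D$ are immediate. ∎

The converse uses parity models, in the tradition of [16].

**Lemma 4.** *Suppose the funnel criterion fails, and let $\eta>0$. There are two clean models $\mathcal M_0,\mathcal M_1$, with the same strictly positive distribution and the same classifier ignoring $X$, such that:*

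1. *$\mathcal M_0$ fits a diagram with no indirect path;*
2. *$I^{\rm ctf}>1-\eta$ in $\mathcal M_1$.*

*If $X$ is peripheral, $\mathcal M_1$ can also be chosen to fit a clean diagram whose open paths are all indirect.*

*Proof.* Take $x_0=0$, $x_1=1$ and $\mathbf y=\mathbf 0$. Variables are binary unless stated otherwise. We use two devices.

*Shared noise.* Given a bidirected path with node set $K$, put an independent fair bit on each edge. For $u\in K$, let $\xi_u$ be the sum modulo 2 of the bits on the edges at $u$. Then $(\xi_u)_{u\in K}$ is uniform on the vectors of even parity. In particular, flipping any two coordinates preserves its law. Put $\xi_u=0$ for $u\notin K$.

*Wiring.* Start from node-disjoint directed paths, specified below, that contain $X$ and $\hat Y$. From each node of $K$ not yet included, follow a directed path towards $\{X,\hat Y\}\cup\mathbf Y$. Add it up to its first node that is already included or lies in $\mathbf Y$. If $X$ is peripheral, use routes avoiding $X$.

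The result is a forest in which each node has at most one outgoing edge. Let $L$ be its set of nodes other than $\hat Y$. Let $\sigma(u)$ be the sum modulo 2 of the parents of $u$ in the forest, and take $f=g=\sigma(\hat Y)$. Nodes outside $L$, including those deleted in forming $G^+$, are independent fair bits. Let $N_u$, $u\in L$, be independent Bernoulli($\varepsilon$) bits. They make all the distributions below strictly positive.

**Case 1: (C2) fails.** Some $a\in\mathbf M$ has children $b,b'$ in one district, with disjoint routes $r$ from $b$ to $\hat Y$ and $q$ from $b'$ to $\mathbf Y$. Let $p$ be a directed path from $X$ to $a$ avoiding $\mathbf Y$. By acyclicity it is disjoint from $r$ and $q$.

Choose a bidirected path from $b$ to $b'$, avoiding $X$ if $X$ is peripheral. Start the wiring from $p,q,r$. The sinks of the forest are $a$, $\hat Y$ and the nodes of $L\cap\mathbf Y$. For $u\in L$ set

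$$u\leftarrow\sigma(u)\oplus\xi_u\oplus N_u\oplus a\,\mathbb 1\{u=t\}, \tag{6}$$

where $t=b'$ in $\mathcal M_0$ and $t=b$ in $\mathcal M_1$.

Fix a configuration $\mathbf v$. If $a=0$ in $\mathbf v$, the conditions on $(\xi,N)$ that produce $\mathbf v$ are identical in the two models. If $a=1$, they differ by flipping $\xi_b$ and $\xi_{b'}$. So the two models have the same distribution.

Each model fits the diagram consisting of the forest, the bidirected path and the edge $a\to t$. In $\mathcal M_0$ the descendants of $X$ are the nodes of $p$ and $q$, so there is no indirect path. In $\mathcal M_1$ they are the nodes of $p$ and $r$, so the diagram is clean.

In $\mathcal M_1$, changing $X$ from $0$ to $1$ flips $g$. Hence

$$I^{\rm ctf}=1-2E[g\mid X=0,\mathbf Y=\mathbf 0]. \tag{7}$$

Summing (6) over $L$ gives

$$g=\bigoplus_{u\in L\cap\mathbf Y}u\ \oplus\ \bigoplus_{u\in L}N_u. \tag{8}$$

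The conditioning event in (7) occurs when all exogenous bits are zero, so its probability stays bounded away from zero as $\varepsilon\to0$. By (8), the conditional expectation in (7) tends to zero. Thus $I^{\rm ctf}\to1$.

If $X$ is peripheral, no arrowhead points at $X$ in the diagram of $\mathcal M_1$. Any path from $X$ that is not directed then has a first collider, and this collider descends from $X$. It is not an ancestor of $\mathbf Y$, so the path is blocked. All open paths are therefore indirect.

**Case 2: (C1) fails.** Some child $b$ of $X$ in the district of $X$ has a route $r$ to $\hat Y$. Choose a bidirected path from $X$ to $b$. Start the wiring from $r$ and the single node $X$. The sinks of the forest are $X$, $\hat Y$ and the nodes of $L\cap\mathbf Y$.

*Suppose first that $X$ is not peripheral.* Put $s=\sigma(X)\oplus\xi_X\oplus N_X$. Let $X=1$ if a private fair bit $C$ equals $1$, and let $X=2s\in\{0,2\}$ otherwise. In $\mathcal M_\delta$, for $u\in L\setminus\{X\}$, set

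$$u\leftarrow\sigma(u)\oplus\xi_u\oplus N_u\oplus\delta\,\mathbb 1\{u=b,\ X=1\}.$$

Given $C=0$, the value of $\delta$ has no effect. Given $C=1$, the bit $\xi_X$ is unused, and flipping $\xi_X$ and $\xi_b$ turns one model into the other. So the distributions agree.

In $\mathcal M_0$ the node $X$ has no child. In $\mathcal M_1$ its proper descendants are the nodes of $r$. Both models are thus clean, and (7) holds in $\mathcal M_1$. On the event $X=0$ we have $s=0$, and summing the equations again gives (8). As before, $I^{\rm ctf}\to1$.

*Suppose now that $X$ is peripheral.* Then $X$ has no parent in the forest, and we keep it binary. In $\mathcal M_0$ put $X\leftarrow\xi_X$ and $\zeta_u=\xi_u$. In $\mathcal M_1$ let $X$ be a private fair bit and put $\zeta_u=\xi'_u\oplus X\,\mathbb 1\{u=b\}$, where $\xi'$ is the shared noise of the bidirected path with $X$ removed. In both models set

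$$u\leftarrow\sigma(u)\oplus\zeta_u\oplus N_u\qquad(u\in L\setminus\{X\}).$$

In both models $X$ is fair and, given $X$, the vector $(\zeta_u)_{u\in K\setminus\{X\}}$ is uniform among vectors of parity $X$. So the distributions agree.

The descendants of $X$ are as in the previous subcase. Equation (7) holds in $\mathcal M_1$, and (8) holds on $X=0$ with $N_X$ omitted. Hence $I^{\rm ctf}\to1$. No arrowhead points at $X$ in $\mathcal M_1$, so its open paths are all indirect, as in Case 1. ∎

*Proof of Theorem 4.* Theorem 3 gives (a)⇒(b). Theorem 1 gives (b)⇒(c) and (b)⇒(d).

Suppose (a) fails, and take the models of Lemma 4 with $\eta<1$. A conservative explanation has indirect term $0$ in $\mathcal M_0$ and a positive indirect term in $\mathcal M_1$. It is therefore not identifiable, and (c) fails.

Suppose also that $X$ is peripheral. In $\mathcal M_1$, Theorem 1 gives $D=S^{\rm ctf}=0$, so $ER=I^{\rm ctf}>0$. An identifiable sound explanation takes the same values in both models. Its direct term is zero because $f$ ignores $X$. Its indirect term is zero by $\mathcal M_0$, and its spurious term is zero by $\mathcal M_1$. These terms cannot sum to $ER$, so (d) fails. ∎

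*Proof of Corollary 1.* If $G^+$ is clean, so is every model. Theorems 1 and 3 then give sufficiency and the equality of the terms.

Conversely, the original formula is conservative, so its identifiability implies the criterion by Theorem 4. It remains to show that $G^+$ must be clean.

If it is not, some child $c$ of $X$ has a route $r$ to $\hat Y$ and a route $q$ to $\mathbf Y$. Replace the part of $q$ up to its last node on $r$ by the corresponding part of $r$. The union of the two routes is then a tree rooted at $c$.

Put $c\leftarrow U\oplus\delta X$, with $U$ a fair bit. Let each other tree node in $\mathbf V$ copy its predecessor, with independent Bernoulli($\varepsilon$) noise. Let $f=g$ be the predecessor of $\hat Y$, and let all remaining nodes be fair bits. Take $x_0=0$, $x_1=1$ and $\mathbf y=\mathbf 0$.

The distribution is strictly positive and does not depend on $\delta$. For $\delta=0$ we have $I^{\rm ctf}=0$. For $\delta=1$, equation (7) holds. In the absence of noise, $g$ equals the last node of $q$, which is zero on the conditioning event. Hence $I^{\rm ctf}\to1$ as $\varepsilon\to0$, and $I^{\rm ctf}$ is not identifiable. ∎

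### A.3 Proof of Theorem 5

*(a)⇒(b).* Without collider cycles, the bidirected edges of each district form a tree. Moreover, no directed edge lies inside a district, and no node has two children in one district.

Fix an edge set $A$, and let $K$ be a district of $A$ contained in a district $T\neq\{\hat Y\}$ of $G^+$. No mechanism of $T$ reads a node of $T$. Therefore

$$Q_K=\sum_{\mathbf v_{T\setminus K}}Q_T$$

is the probability that the mechanisms of $K$ return the given values.

Since $T$ is a tree, no cut bidirected edge has both ends in $K$. So after the cuts, the exogenous inputs of $K$ have their original joint law, and they are independent of the inputs of the other districts of $A$.

Each parent has only one edge into $K$, so a directed cut is a substitution in $Q_K$. Thus $P_A(\mathbf v)$ is the product of the positive, identifiable factors $Q_K$, with reference values substituted on cut edges. Making the corresponding substitutions in $g$ identifies $P_A(\mathbf v,\hat y)$, and hence every $ER^\pi$.

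*The sum over indirect paths.* Under (a), all bundles are single untied edges, and $A$ contains an indirect path exactly when $A\cap\Sigma$ is mediating. By (4) and the uniqueness of Möbius inversion,

$$\sum_{A:\ A\cap\Sigma=B}\mu'(A)=\mu(B)\qquad(B\subseteq\Sigma).$$

Summing over mediating $B$ shows that the terms of the indirect paths add up to $I$.

*(b)⇒(c).* This follows from Theorem 2.

*(c)⇒(a).* Suppose $G$ has a collider cycle. Let $X$ be its non-collider, or any of its nodes if all are colliders. The remaining nodes $K$ form a bidirected path, possibly a single node. The two cycle edges $e,e'$ at $X$ both have an arrowhead in $K$.

Choose $\mathbf Y\not\ni X$ with $\mathbf F=K\setminus\mathbf Y$ nonempty. If $|\mathbf V|\ge3$, it can be a single node. Let $f$ be the parity of $\mathbf F$, and take $x_0=0$, $x_1=1$, $\mathbf y=\mathbf 0$.

Define a model for $e$ as follows. The node $X$ is a fair bit, equal to $U_e$ if $e$ is bidirected. Each $u\in K$ equals $\xi_u\oplus N_u$, in the notation of Lemma 4, except that the endpoint of $e$ also adds the bit arriving along $e$. All other nodes are fair bits. Define a model for $e'$ in the same way.

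In both models, given $X$, the vector on $K$ before the bits $N_u$ are added is uniform among vectors of parity $X$. So the models have the same strictly positive distribution.

When all $N_u$ are zero, $f=X$ on the event $\mathbf Y=\mathbf 0$. Both conditioning events have probability bounded away from zero, because $\mathbf F$ is nonempty. Hence $ER\to1$ as $\varepsilon\to0$, while $D=0$.

The first model fits a diagram whose only edge at $X$ is $e$. The second fits one whose only edge at $X$ is $e'$. No path from $X$ to $\hat Y$ is present in both. An identifiable sound family would thus have all its terms equal to zero, contradicting $ER-D\neq0$. ∎
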